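# Three Random Bases Suffice: Exact Simulation of Convolutional Networks with Decomposed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with decomposed convolutional filters (DCFNet) freezes $K$ spatial filters in each layer and learns only how to combine them. Such networks have been observed to work even when the frozen filters are random and $K$ is far below the dimension $L^2$ of the space of $L\times L$ filters. We determine when this restriction costs no expressive power. With three Gaussian bases drawn independently in each layer, a ReLU DCFNet reproduces every ReLU CNN exactly, on images of every size. Each CNN layer is replaced by $O(\log L)$ layers, which is the optimal order, and the added width and coefficients are polynomial in $L$. With two random bases, exact simulation is impossible at any depth, and even approximating the identity takes depth $L^{1/2-o(1)}$. In dimension $d\ge2$ the threshold is $d+1$. It rises to $2d+2$ if all layers share their bases. The main ingredient is a smallest singular value bound for products of random polynomials.

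## 1. Introduction

The filters of a Convolutional Neural Network (CNN) are usually learned pixel by pixel. Qiu, Cheng, Calderbank and Sapiro (2018) replaced them by combinations of $K$ fixed bases, and proved that the resulting DCFNet is stable to deformations when the bases are Fourier-Bessel (FB) functions. Their experiments contain a finding that this theory does not address: smooth bases are not essential. Three random $5\times5$ bases reach 98.69% on MNIST, against 99.40% for the full CNN, although the gap is wider on harder data.

A single layer with $K<L^2$ random bases misses any given nonzero filter. The question is whether a deep network loses anything for good, and how many bases prevent the loss. The answer could plausibly grow with $L$, since a fixed number of random bases captures a vanishing fraction of a given filter.

This paper shows that the answer for images is three, for every $L$.

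- **Three random bases lose nothing.** Every CNN layer equals a block of $O(\log L)$ DCF layers. The coefficients needed to compensate for the random bases are polynomially bounded (Theorems 3.3 and 3.4).
- **Both numbers are sharp.** Two random bases fail at every depth, and they remain inefficient if constant error is allowed (Theorem 3.5). With $K\ge3$ bases the least depth has order $\log L/\log K$ (Theorem 3.6).
- **Redrawing the bases matters.** If one random set is reused in all layers, six bases are necessary and sufficient, and for fixed $K$ the depth is polynomial in $L$ (Theorem 4.1). The three leading FB bases fail at every depth (Proposition 4.2).

All results are stated in dimension $d\ge2$, except Proposition 4.2. Proofs are in Appendix A.

### 1.1 Related works

**Networks with frozen filters.** Random spatial filters were studied by Saxe et al. (2011). They were combined with learned mixing by Juefei-Xu et al. (2017), Qiu et al. (2018) and Tayyab & Mahalanobis (2019). Gavrikov & Keuper (2023) found that the accuracy gap to learned filters grows with the filter size and shrinks with depth. Cazenavette et al. (2025) report small gaps up to ImageNet scale. To our knowledge, the only previous guarantee of exact simulation is the one-layer observation that $L^d$ random filters span all filters. We reduce $L^d$ to $d+1$.

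**Expressivity of CNNs.** Universality theorems for CNNs choose the spatial filters freely (Zhou, 2018; Yarotsky, 2018; Petersen & Voigtlaender, 2018; Li et al., 2022). Specially designed fixed filters, such as shifts (Wu et al., 2018), can also be composed into arbitrary filters. Here the filters cannot be chosen at all. We use the standard correspondence between stacked convolutions and products of polynomials (see Kohn et al., 2021).

**Deconvolution and complex geometry.** The number $d+1$ is known in multichannel deconvolution: that many generic filters can be inverted by finitely supported filters (Harikumar & Bresler, 1999; Law et al., 2009; see also Sharif & Bresler, 2011). There the inverting filters are unconstrained. In a DCFNet they must themselves be assembled from random bases, which is the difficulty of the present problem. Our proof borrows the idea of peak sections from Tian (1990) and uses the division theorem of Skoda (1972). The number $2d+2$ comes from the classical theory of generic projections (Harris, 1992).

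## 2. Decomposed Convolutional Filters

### 2.1 Notations of CNN and DCFNet

Fix $d\ge2$ and an odd filter size $L=2h+1\ge3$, and let $Q=\{-h,\dots,h\}^d$. Signals are defined on $\mathbb Z^d$, which includes periodic images of every size. A filter acts by $W\star x(u)=\sum_vW(v)x(u+v)$, so that $W\star(W'\star x)=(W*W')\star x$.

A CNN layer with $M'$ input and $M$ output channels computes
$$
\sigma\Big(\sum_{\lambda'=1}^{M'}W_{\lambda',\lambda}\star x(\cdot,\lambda')+b(\lambda)\Big),\qquad \lambda=1,\dots,M,
$$
where the filters are supported on $Q$. Unless stated otherwise, $\sigma$ is the ReLU. In layer $l$ of a DCFNet, every filter must lie in the span $V_l$ of fixed bases $\psi^{(l)}_1,\dots,\psi^{(l)}_K$ supported on $Q$. The expansion coefficients and biases are free. There are no skip connections and no unconstrained layers. Our random model is

**(A0)** The values $\psi^{(l)}_k(v)$, $v\in Q$, are independent $N(0,L^{-d})$ variables, over all $l$, $k$ and $v$.

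### 2.2 Lossless bases

We call the bases *lossless at depth $n$* if every CNN layer is equal, as a map, to some block of $n$ DCF layers with these bases. Write
$$
\psi_{\mathbf k}=\psi^{(1)}_{k_1}*\cdots*\psi^{(n)}_{k_n},\qquad \mathbf k\in\{1,\dots,K\}^n,
$$
and let $V_1\cdots V_n$ be the span of these $K^n$ filters.

**Proposition 2.1.** *The bases are lossless at depth $n$ if and only if $V_1\cdots V_n$ contains every filter supported on $Q$.*

The "only if" part says that the nonlinearity cannot make up for a missing linear filter. The "if" part is the construction below.

### 2.3 Parameter cost of the simulation

The case $n=1$ is immediate, so let $n\ge2$. Suppose that $\delta_v=\sum_{\mathbf k}a^v_{\mathbf k}\psi_{\mathbf k}$ for each $v\in Q$. Put $y_{\lambda,v}=\sum_{\lambda'}W_{\lambda',\lambda}(v)\,x(\cdot,\lambda')$. For $l<n$, give layer $l$ the channels
$$
\sigma\big(\pm(\psi^{(1)}_{k_1}*\cdots*\psi^{(l)}_{k_l})\star y_{\lambda,v}\big),
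$$
one for each sign and each $(\lambda,v,k_1,\dots,k_l)$. Since $\sigma(t)-\sigma(-t)=t$, each layer is a DCF layer applied to the previous one. The last layer outputs
$$
\sigma\Big(\sum_{v,\mathbf k}a^v_{\mathbf k}\,\psi_{\mathbf k}\star y_{\lambda,v}+b(\lambda)\Big),
$$
which is the given CNN layer. For $K\ge3$, the block has at most $2K^nL^dM$ channels per layer, and at most
$$
2KL^dM'M+4K^nL^dM \tag{1}
$$
nonzero coefficients. It remains to show that the vectors $a^v$ exist for small $n$, and to bound them.

## 3. Analysis of Expressivity

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$ unless stated otherwise. The Euclidean norm is $|\cdot|$.

### 3.1 Filters as polynomials

Identify a filter $W$ on $\{-nh,\dots,nh\}^d$ with the polynomial $\sum_vW(v)z^{v+nh\mathbf 1}$. It belongs to the space $\mathcal P_n$ of complex polynomials of degree at most $n(L-1)$ in each of $z_1,\dots,z_d$. Let
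$$
\mathbf e(z)=L^{-d/2}\,(z^v)_{v\in\{0,\dots,L-1\}^d}.
$$
Under (A0), the bases of layer $l$ form the vector $\Psi_l(z)=G_l\mathbf e(z)$, where the $G_l$ are independent real standard Gaussian $K\times L^d$ matrices. We study the linear map
$$
T:\mathbb C^{K^n}\to\mathcal P_n,\qquad Ta=\sum_{\mathbf k}a_{\mathbf k}\prod_{l=1}^n\Psi_{l,k_l}.
$$

The vector $\Psi_l$ comes very close to zero at some points. We therefore attach a small copy of the full pixel basis to each layer. For $0<\gamma<1$, set
$$
\tilde\Psi_l=(\Psi_l,\gamma\mathbf e),\qquad \Phi=\prod_l|\tilde\Psi_l|.
$$
Let $\nu$ be the probability measure on $\mathbb C^d$ with density $\prod_i\pi^{-1}(1+|z_i|^2)^{-2}$, and define
$$
\|f\|_\Phi=\sup|f|/\Phi,\qquad \langle f,g\rangle_\Phi=\int f\bar g\,\Phi^{-2}d\nu .
$$
The *peak polynomial* at $w$ is
$$
P_w(z)=\prod_{l=1}^n\frac{\langle\tilde\Psi_l(z),\tilde\Psi_l(w)\rangle}{|\tilde\Psi_l(w)|}\in\mathcal P_n .
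$$
It satisfies $|P_w|\le\Phi$ and $P_w(w)=\Phi(w)$.

In the next two propositions we assume (A0) with $K=d+1$, and $w$ is a fixed point of the closed unit polydisc. The first says that pairing with $P_w$ nearly evaluates a polynomial at $w$.

**Proposition 3.1.** *Fix $\gamma$. There are $c,C$, depending on $d$ and $\gamma$, such that for $n\ge C\log L$ the following holds with probability at least $1-e^{-cn}$. For some $Z\ge c(L^2n)^{-d}$ and all $f\in\mathcal P_n$,*
$$
\Big|\langle f,P_w\rangle_\Phi-Z\frac{f(w)}{\Phi(w)}\Big|\le\frac Z8\|f\|_\Phi .
$$

The polynomial $P_w$ uses the attached pixel bases, which the network does not have. The second proposition removes them. Near $w$, we handle the rare degenerate layers by solving a division problem, and we use a small fraction of the other layers as local coordinates to correct the error. Far from $w$, the remaining layers damp the correction.

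**Proposition 3.2.** *There is $\gamma\in(0,1)$, depending only on $d$, such that for $n\ge C$ the following holds with probability at least $1-e^{-cn}$. Some $a$ with $|a|\le C^n$ satisfies*
$$
\int|Ta-P_w|\,\Phi^{-1}d\nu\le e^{-cn}.
$$

### 3.2 Exact simulation with $d+1$ bases

Together, the propositions show that no nonzero polynomial is nearly orthogonal to the range of $T$. This gives our main estimate.

**Theorem 3.3.** *Assume (A0) with $K=d+1$, and let $n\ge C\log L$. With probability at least $1-e^{-cn}$, every real $f\in\mathcal P_n$ equals $Ta$ for some real $a$ with*
$$
|a|\le C^n\sup_{z\in\mathbb C^d}\frac{|f(z)|}{|\mathbf e(z)|^n}.
$$

By Cauchy-Schwarz, the supremum is at most the coefficient norm needed when each layer has all $L^d$ pixel bases $L^{-d/2}\delta_v$. So passing from $L^d$ bases to $d+1$ random ones costs at most a constant factor per layer in the coefficient norm, uniformly in $L$.

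**Theorem 3.4.** *Assume (A0) with $K=d+1$. For some $n=O(\log L)$, the bases are almost surely lossless at depth $n$. The block that replaces a CNN layer has at most $L^CM$ channels per layer, and at most*
$$
2(d+1)L^dM'M+L^CM
$$
*nonzero coefficients. Each coefficient is, up to sign, a weight of the CNN layer or a number that depends only on the bases. With probability at least $1-1/L$, all numbers of the second kind are at most $L^C$ in absolute value.*

The same $n$ sets of bases can serve for every layer of a CNN, with pooling and fully connected layers left unchanged. One random draw therefore reproduces all CNNs with this filter size. Since the maps are equal, every stability property of the CNN carries over. For wide networks, the number of nonzero coefficients is within a constant factor of the $L^dM'M$ weights of the CNN layer.

### 3.3 Sharpness

**Theorem 3.5.** *Assume (A0) with $K\le d$.*

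*(a) Almost surely, the bases are not lossless at any depth.*

*(b) Fix $\epsilon>0$. With probability tending to one as $L\to\infty$, every DCFNet $\mathcal N$ of depth at most $L^{1/2-\epsilon}$, with any width and any activation, satisfies*
$$
\sup_{\|x\|_\infty\le1}|\mathcal N[x](0)-x(0)|\ge1-\epsilon .
$$

The zero network has error 1. So with two random bases, a network of this depth can do essentially no better than zero at copying an image.

**Theorem 3.6.** *Assume (A0) with $d+1\le K\le L^d$. Almost surely, the least depth $n^*$ at which the bases are lossless satisfies*
$$
d\,\frac{\log L}{\log K}\le n^*\le C\,\frac{\log L}{\log K}.
$$

Null sets are the same or smaller for any law with a density. Theorem 3.6 therefore also covers FB bases to which arbitrarily small Gaussian noise is added, independently in each layer.

## 4. Other Choices of Bases

### 4.1 Shared bases

One may also use the same bases in every layer, so that $V_l=V$ for all $l$.

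**Theorem 4.1.** *(a) Any shared bases that are lossless at depth $n$ satisfy $(n+1)^{K-1}\ge L^d$.*

*(b) Shared Gaussian bases are almost surely lossless at some depth if $K\ge2d+2$, and almost surely at no depth if $K\le2d+1$. For $d=2$ and $K\ge6$, depth $2(L-1)^2$ suffices.*

### 4.2 Fourier-Bessel bases

When sampled on a centered grid in the plane, the first FB basis is symmetric in the two coordinates, and the next two are odd.

**Proposition 4.2.** *Let $d=2$. Suppose that each layer has one basis invariant under $v_1\leftrightarrow v_2$, and that all its other bases are odd. For any depth and activation, the outputs at the origin on the inputs $(-1)^{u_1}$ and $(-1)^{u_2}$ coincide.*

Truncation to three FB bases thus restricts the function class at every depth. This agrees with its role as a regularizer in Qiu et al. (2018). Table 1 compares the choices.

| Bases | Lossless | Depth per CNN layer |
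|---|---|---|
| $K\le2$ random, redrawn | no | at least $L^{1/2-o(1)}$ even to approximate |
| $3\le K\le L^2$ random, redrawn | yes | $\Theta(\log L/\log K)$ |
| $K\le5$ random, shared | no | – |
| $K\ge6$ random, shared | yes | between $L^{2/(K-1)}-1$ and $2(L-1)^2$ |
| three leading FB | no | no depth approximates all layers |

*Table 1. Exact simulation of $L\times L$ layers on images.*

## 5. Conclusion and Discussion

The spatial filters of a CNN need not be learned, or even designed, for the network to keep its full expressive power. Three random filters per layer suffice on images, at logarithmic cost in depth and polynomial cost in width and coefficient size. Two do not suffice.

These results concern representation. They do not show that gradient descent finds the simulating network, and they do not compare networks of equal depth and width, as the experiments of Qiu et al. (2018) do. Our constants are large and have not been optimized. The depth lower bound in Theorem 3.6 is for exact simulation of one layer. It remains open whether a deep CNN can be simulated with only an additive increase in depth, and whether the leading constant in Theorem 3.6 is $d$.

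## A. Proofs

### Proof of Proposition 2.1

Sufficiency was shown in Section 2.3. For necessity, suppose that a block computes $\sigma(W\star x+1)$ on one input channel.

Replace each ReLU channel by the identity or by zero, in all possible ways. Each preactivation in layer $l$ then becomes $\beta+g\star x$, with $\beta\in\mathbb R$ and $g\in V_1\cdots V_l$. Only finitely many pairs $(\beta,g)$ occur. Choose $t\in(0,\infty)^d$ such that $g[t]:=\sum_vg(v)t^v\ne0$ for every nonzero $g$ that occurs.

On the input $x_\epsilon(u)=\epsilon t^u$, these functions equal $\beta+\epsilon g[t]t^u$. For small $\epsilon>0$, each pair other than $(0,0)$ therefore gives one strict sign throughout $|u|_\infty\le nh$. The signs persist for all $x$ close to $x_\epsilon$ on a large finite window.

By induction over the layers, each ReLU channel acts as the identity or as zero on all sites that influence the output at the origin, with the same choice for all these $x$. The output there is thus $\beta+g\star x(0)$ for a fixed $g\in V_1\cdots V_n$. For small $\epsilon$ it also equals $1+W\star x(0)$. The two agree on an open set, so $g=W$. ∎

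### Local estimates

Write $\Delta_r=\{\zeta\in\mathbb C^d:|\zeta|_\infty\le r\}$ and $\cos\angle(x,y)=|\langle x,y\rangle|/(|x||y|)$. For $t\in\mathbb C$, put $\rho(t)=(1-|t|)_++1/L$. Given $w$ in the closed unit polydisc, we use the coordinates
$$
z_i=w_i+\rho(w_i)\zeta_i/16,\qquad E(\zeta)=\mathbf e(z)/|\mathbf e(w)|.
$$
In these coordinates the density of $\nu$ on $\Delta_1$ is $\nu_0(1+O(|\zeta|))$, where $\nu_0\ge cL^{-2d}$.

**Lemma A.1.** *Uniformly in $L$ and $w$:*

*(a) $c\le|E|\le C$ on $\Delta_4$.*

*(b) $\sin\angle(E(\zeta),E(0))\ge c\min(1,|\zeta|_\infty)$ for all $\zeta\in\mathbb C^d$.*

*(c) For some $y\in\mathbb R^d$, $\sin\angle(E(\zeta),\overline{E(\zeta)})\ge c\min(1,|\operatorname{Im}\zeta-y|_\infty)$ on $\Delta_4$.*

*Proof.* Let $\mathbf e_1(t)=(1,t,\dots,t^{L-1})$. For $|t|\le1+1/L$, summing the geometric series gives $|\mathbf e_1(t)|^2\asymp1/\rho(t)$. On $\Delta_4$ we have $|z_i|\le1+1/L$ and $\frac34\le\rho(z_i)/\rho(w_i)\le\frac54$. This proves (a).

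We claim that for $|t_0|\le1+1/L$ and all $t\in\mathbb C$,
$$
\sin\angle(\mathbf e_1(t),\mathbf e_1(t_0))\ge c\,|t-t_0|/\delta,\qquad \delta=\max(\rho(t_0),|t-t_0|). \tag{A1}
$$
For $\mu\in\mathbb C$ and $1\le j\le L/2$, the vector $x=\mathbf e_1(t_0)-\mu\mathbf e_1(t)$ satisfies
$$
x_{i+j}-t^jx_i=(t_0^j-t^j)t_0^i,\qquad 0\le i<L-j.
$$
These indices carry a fixed fraction of the norm of $\mathbf e_1(t_0)$. Minimizing $|x|$ over $\mu$ shows that the sine is at least $c|t_0^j-t^j|/(1+|t|^j)$.

If $\delta\ge1/20$, take $j=1$ and use $1+|t|\le61\delta$. Otherwise take $j=\lfloor1/(10\delta)\rfloor$, which lies between $1/(20\delta)$ and $L/10$. Then $|t_0|^j\ge0.9$, $|t|^j\le2$ and $j|t/t_0-1|\le1/9$. Hence $|t_0^j-t^j|\ge cj|t-t_0|$, and (A1) follows.

Cosines multiply under tensor products, so the sine for $\mathbf e$ is at least the sine in each coordinate. Now (b) is (A1) with $(t_0,t)=(w_i,z_i)$, and (c) is (A1) with $(t_0,t)=(z_i,\bar z_i)$. ∎

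For one layer with $K=d+1$, omit the index $l$ and define
$$
F=GE,\qquad \tilde F=(F,\gamma E),\qquad S=1+\max_{\Delta_3}|F|,\qquad m=\min_{\Delta_2}|F|.
$$
Let $D$ be the $K\times K$ matrix with columns $F(0),\partial_1F(0),\dots,\partial_dF(0)$, indexed by $0,\dots,d$. By Cauchy's estimates, the first and second derivatives of $F$ are $O(S)$ on $\Delta_2$. By the Schwarz lemma, $|F(\zeta)-F(0)|\le S|\zeta|_\infty$ on $\Delta_3$. Call the layer *regular* if $S\le C_0$ and $\|D^{-1}\|\le C_0$.

**Lemma A.2.** *For a suitable $C_0=C_0(d)$, uniformly in $L$, $w$ and $\gamma\in[0,1]$:*

*(a) $\mathbb E\,e^{cS^2}\le C$.*

*(b) $\mathbb P(|F(0)|\le t)\le Ct^K$ and $\mathbb P(m\le t)\le Ct^{1/2}$.*

*(c) The layer is regular with probability at least $c$.*

*(d) $\mathbb E\cos\angle(\tilde F(\zeta),\tilde F(0))\le1-c\min(1,|\zeta|_\infty)^2$ for every $\zeta\in\mathbb C^d$.*

*Proof.* (a) The maximum of $|F|^2$ on $\Delta_3$ is at most $C$ times its average on $\Delta_4$. Apply Jensen's inequality and Lemma A.1(a).

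(b) After multiplication by a phase, a complex unit vector is $x=x'+ix''$, with real $x'\perp x''$ and $|x'|\ge|x''|$. Then $\sin\angle(x,\bar x)=2|x'||x''|$. The Gaussian vectors $Gx'$ and $Gx''$ are independent, so
$$
\mathbb P(|Gx|\le t)\le Ct^K\min\big(1,\,t/\sin\angle(x,\bar x)\big)^K. \tag{A2}
$$
This gives the first bound.

For the second, let $t<1$ and $\alpha=1/(4K)$. By (a), $\mathbb P(S>t^{-\alpha})\le Ct^{1/2}$. If $m\le t$ and $S\le t^{-\alpha}$, then $|F|\le Ct^{1-\alpha}$ at some point of the grid $t(\mathbb Z+i\mathbb Z)^d\cap\Delta_2$. By (A2) and Lemma A.1(c), this has probability at most
$$
Ct^{K-1/2}\sum_{\zeta\in\text{grid}}\Big[t^K+\min\big(1,t/|\operatorname{Im}\zeta-y|_\infty\big)^K\Big]\le Ct^{K-1/2}\big(t^{K-2d}+t^{-d}\big)\le Ct^{1/2}.
$$
Here the sum of the second term over imaginary parts is bounded because $K>d$.

(c) Let $G'$ consist of $j$ rows of $G$, and let $U$ be a fixed complex matrix with $j$ columns. Distinct maximal minors of $G'$ are uncorrelated, so the Cauchy-Binet formula gives
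$$
\mathbb E|\det G'U|^2=j!\,\det U^*U. \tag{A3}
$$
Take $U=[E(0),\partial_1E(0),\dots,\partial_dE(0)]$. Letting $\zeta\to0$ in Lemma A.1(b) shows that $\det U^*U\ge c$. Hence $\mathbb E|\det D|^2\ge c$.

Since $|\det D|\le CS^K$, part (a) shows that the event $\{S>C\}$ contributes at most half of this expectation when $C$ is large. So with probability at least $c$ we have both $S\le C$ and $|\det D|\ge c$. These two bounds control $\|D^{-1}\|$.

(d) Write $E(\zeta)/|E(\zeta)|=\alpha x+\beta x'$, where $x=E(0)$ and $x'$ is a unit vector orthogonal to $x$. Apply (A3) with $j=2$ and truncate as in (c). With probability at least $c$, we get $|\det G'[x,x']|\ge c$ and $|Gx|+|Gx'|\le C$. On this event,
$$
\sin\angle(\tilde F(\zeta),\tilde F(0))=\frac{|\tilde F(\zeta)\wedge\tilde F(0)|}{|\tilde F(\zeta)|\,|\tilde F(0)|}\ge c|\beta|.
$$
Conclude by Lemma A.1(b) and $\cos\le1-\frac12\sin^2$. ∎

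In the next two proofs we divide $\Phi$ and all elements of $\mathcal P_n$ by $|\mathbf e(w)|^n$. This changes neither their ratios nor the coefficients $a$. Thus $\Phi=\prod_l|\tilde F_l|$, and $P=P_w$ is given by
$$
P=\prod_l\tilde p_l,\qquad \tilde p_l=\frac{\langle\tilde F_l,\tilde F_l(0)\rangle}{|\tilde F_l(0)|}.
$$
We also write
$$
\omega=\frac{|P|}{\Phi}=\prod_l\cos\angle(\tilde F_l,\tilde F_l(0)).
$$

### Proof of Proposition 3.1

Constants may depend on $\gamma$ in this proof.

For a regular layer and $1\le i\le d$, we have $(D_l^{-1}F_l(\zeta))_i=\zeta_i+O(|\zeta|^2)$. These are linear forms in $\tilde F_l(\zeta)$, of norm at most $C_0$, that vanish at $\tilde F_l(0)$. Hence $\sin\angle(\tilde F_l(\zeta),\tilde F_l(0))\ge c|\zeta|$ on $\Delta_{r_*}$, for a constant $r_*\in(0,1)$.

Use Lemma A.2, independence of the layers, Fubini's theorem and Markov's inequality. Except with probability $e^{-cn}$, at least $cn$ layers are regular and
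$$
\sum_lS_l^2\le Cn,\qquad \omega\le e^{-cn|\zeta|^2}\ \text{on }\Delta_{r_*},\qquad \int_{\mathbb C^d\setminus\Delta_{r_*}}\omega\,d\nu\le e^{-cn}. \tag{A4}
$$

Let $R\ge1$ and $\eta\le cR^{-3}$ be constants to be chosen, and put $\Delta=\Delta_{R/\sqrt n}$. Except with probability $Cne^{-c\eta^2n}$, we also have $\max_lS_l\le\eta\sqrt n$.

Consider the function
$$
N_l=\frac{\tilde F_l}{\tilde p_l}-\frac{\tilde F_l(0)}{|\tilde F_l(0)|}.
$$
Since $|\tilde F_l(0)|\ge\gamma$, it is holomorphic and bounded by 1 on $\Delta_{c/S_l}$. It vanishes at $0$, and its values are orthogonal to $\tilde F_l(0)$. Therefore, on $\Delta$,
$$
-\log\frac{|\tilde p_l|^2}{|\tilde F_l|^2}=\log(1+|N_l|^2)=|N_l'(0)\zeta|^2+O(S_l^3|\zeta|^3),
$$
with $|N_l'(0)\zeta|\le CS_l|\zeta|$. Sum over $l$ and use $\sum_lS_l^3\le C\eta n^{3/2}$. We obtain
$$
-\log\omega^2=H(\zeta)+O(\eta R^3)\ \text{ on }\Delta,\qquad H(\zeta)=\sum_l|N_l'(0)\zeta|^2\le Cn|\zeta|^2 .
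$$

Set $Z=\nu_0\int_\Delta e^{-H}$, with respect to Lebesgue measure in $\zeta$. Then $Z\ge c\nu_0n^{-d}$, with $c$ independent of $R$. Both $H$ and $\Delta$ are invariant under $\zeta\mapsto e^{it}\zeta$, and $f/P$ is holomorphic on $\Delta$. The mean value property gives
$$
\nu_0\int_\Delta(f/P)\,e^{-H}=Z\,f(w)/\Phi(w).
$$

The integrand of $\langle f,P\rangle_\Phi$ has modulus at most $\|f\|_\Phi\,\omega$. On $\Delta$ it equals $(f/P)\omega^2$, and there $|f/P|\le Ce^{CR^2}\|f\|_\Phi$. Split the integral into $\Delta$, $\Delta_{r_*}\setminus\Delta$ and the rest. By (A4),
$$
\Big|\langle f,P\rangle_\Phi-Z\frac{f(w)}{\Phi(w)}\Big|\le\Big[Ce^{CR^2}\Big(\eta R^3+\frac R{\sqrt n}\Big)+Ce^{-cR^2}+\frac{e^{-cn}}Z\Big]Z\|f\|_\Phi .
$$
Choose $R$ large, then $\eta$ small, and then $n\ge C\log L$ with $C$ large. The bracket is then at most $1/8$. ∎

### Proof of Proposition 3.2

We use the following case of Skoda (1972, Théorème 1). *Let $F$ be a holomorphic map from an open polydisc in $\mathbb C^d$ to $\mathbb C^{d+1}$, with $I=\int|F|^{-4d-2}<\infty$. Then there is a holomorphic $\beta$ with $\sum_kF_k\beta_k=1$ and $\int|\beta|^2|F|^{-4d}\le2I$.*

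Let $r>0$ be small, and put
$$
\gamma=r^4,\qquad \theta=r^{5/2},\qquad s=\lceil\theta n\rceil,\qquad r_1=r/(24d).
$$
We assume $n\ge1/\theta$. Constants do not depend on $r$ until it is fixed at the end. Write $\|g\|=\max_{\Delta_r}|g|$.

**Step 1: a local formula for $P$.** Call layer $l$ *good* if $|F_l(0)|\ge2rS_l$, and *bad* otherwise. Since $K\ge3$, Lemma A.2 gives
$$
\mathbb P(\text{bad})\le\mathbb P(S>r^{-1/9})+\mathbb P(|F(0)|\le2r^{8/9})\le Cr^{8/3}. \tag{A5}
$$

For a good layer, let $p_l=\langle F_l,F_l(0)\rangle/|F_l(0)|$. On $\Delta_r$ we have $|p_l|\ge r$ and $|\tilde p_l|\le|p_l|+C\gamma$. Hence
$$
\|\tilde p_l/p_l\|\le X_l:=1+Cr^3.
$$

For a bad layer, $m_l>0$ almost surely. Apply Skoda's theorem in the interior of $\Delta_2$, followed by the mean value inequality. This gives holomorphic $\beta_{l,k}$ with $\sum_kF_{l,k}\beta_{l,k}=1$ and
$$
\sum_k\|\tilde p_l\beta_{l,k}\|\le X_l:=C(S_l/m_l)^{2d+1}.
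$$

Lemma A.2(a) and (b) imply $\mathbb E(S/m)^{1/4}\le C$. Take $\kappa=1/(128(2d+1))$. Hölder's inequality and (A5) give
$$
\mathbb EX_l^\kappa\le1+Cr^3+C\,\mathbb P(\text{bad})^{31/32}\le1+Cr^{31/12}.
$$
The $X_l$ are independent, and $31/12>5/2$. For small $r$, Markov's inequality therefore gives $\prod_lX_l\le e^{\theta n/4}$, except with probability $e^{-\kappa\theta n/8}$.

Let $\mathbf k$ range over all choices of an index $k_l$ for each bad layer, and define
$$
\Pi_{\mathbf k}=\prod_{\text{good}}p_l\prod_{\text{bad}}F_{l,k_l},\qquad g_{\mathbf k}=\prod_{\text{good}}\frac{\tilde p_l}{p_l}\prod_{\text{bad}}\tilde p_l\,\beta_{l,k_l}.
$$
Then
$$
P=\sum_{\mathbf k}g_{\mathbf k}\Pi_{\mathbf k}\ \text{ on }\Delta_r,\qquad \sum_{\mathbf k}\|g_{\mathbf k}\|\le e^{\theta n/4},\qquad|\Pi_{\mathbf k}|\le\Phi. \tag{A6}
$$

**Step 2: expansion in the regular layers.** Let $r$ be small. Then every regular layer is good. Moreover, except with probability $Ce^{-cn}$, there are $s$ regular layers $l_1,\dots,l_s\le n/2$. For such a layer and $1\le i\le d$, define
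$$
t_{l,i}=|F_l(0)|\,(D_l^{-1}F_l)_i,\qquad \tau_{l,i}=t_{l,i}/p_l.
$$
Each $t_{l,i}$ is a linear form in $F_l$ of norm at most $C$. On a polydisc of constant radius, $\tau_l(\zeta)=\zeta+O(|\zeta|^2)$. So $\tau_l=A_l(\zeta)\zeta$ for a holomorphic matrix $A_l=I+O(|\zeta|)$. In particular, $|\tau_{l,i}|\le2|\zeta|_\infty$ on $\Delta_r$.

Let $g$ be holomorphic near $\Delta_r$. Setting the variables to zero one at a time gives $g=g(0)+\sum_j\zeta_jg^{(j)}$, where $\|g^{(j)}\|\le2\|g\|/r$ by the maximum principle. Substituting $\zeta=A_l^{-1}\tau_l$ yields
$$
g=g(0)+\sum_{i=1}^d\tau_{l,i}\,g_i,\qquad\sum_i\|g_i\|\le\frac{4d}r\|g\|.
$$
Apply this with $l=l_1$, then to each $g_i$ with $l=l_2$, and so on. After $s$ steps,
$$
g=\sum_{j<s}\ \sum_{\mathbf i\in\{1,\dots,d\}^j}c_{\mathbf i}\,\tau_{l_1,i_1}\cdots\tau_{l_j,i_j}+\text{remainder},\qquad\sum|c_{\mathbf i}|\le(4d/r)^s\|g\|.
$$
On $\Delta_{r_1}$, the remainder is at most $(4d/r)^s(2r_1)^s\|g\|=3^{-s}\|g\|$.

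Expand each $g_{\mathbf k}$ in (A6) in this way and discard the remainders. Call the result $q$. Since $\tau_{l,i}p_l=t_{l,i}$, every term of $q$ is a constant times a product of $n$ linear forms, one in each $F_l$. At most $s$ of these forms have norm different from 1. Thus $q=Ta$, where
$$
|a|\le B:=(C/r)^se^{\theta n/4}.
$$
By (A6), we also have
$$
|q-P|\le3^{-s}e^{\theta n/4}\Phi\le e^{-\theta n/2}\Phi\quad\text{on }\Delta_{r_1}. \tag{A7}
$$

**Step 3: decay away from $w$.** Put $\chi_l=|p_l|/|F_l|$ for a good layer and $\chi_l=1$ for a bad one. Every good layer with $l>n/2$ contributes the factor $p_l$ to every term of $q$. Hence, on all of $\mathbb C^d$,
$$
|q|\le B\,\Phi\prod_{l>n/2}\chi_l .
$$
For $\zeta\notin\Delta_{r_1}$, Lemma A.2(d) with $\gamma=0$ and (A5) give, for small $r$,
$$
\mathbb E\chi_l(\zeta)\le1-cr_1^2+Cr^{8/3}\le1-c'r^2 .
$$
The factors of $\omega$ satisfy the same bound. By independence, Fubini's theorem and Markov's inequality,
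$$
\int_{\mathbb C^d\setminus\Delta_{r_1}}\Big(\omega+\prod_{l>n/2}\chi_l\Big)d\nu\le e^{-cr^2n},
$$
except with probability $2e^{-cr^2n}$.

On the other hand, $\log B\le Cr^{5/2}\log(1/r)\,n$. Fix $r$ so small that $B\le e^{cr^2n/2}$ and all earlier requirements hold. The integral of $|q-P|/\Phi$ outside $\Delta_{r_1}$ is then at most $e^{-cr^2n/2}$. Adding (A7) completes the proof. ∎

### Proof of Theorem 3.3

Take $\gamma$ from Proposition 3.2. Except with probability $e^{-cn}$, we have $\|G_l\|\le nL^d$ for all $l$. We first show that on this event $\|f\|_\Phi$ is controlled on a finite net.

The ratio $|f|/\Phi$ extends continuously to the compact space $(\mathbb P^1)^d$. Reflecting all filters along axis $i$ corresponds to $z_i\mapsto1/z_i$. This preserves the law of the bases, the measure $\nu$, the norm $\|\cdot\|_\Phi$, the inner product and the coefficient vectors $a$. At the cost of a union bound over $2^d$ reflections, it suffices to treat nonzero $f$ whose ratio is maximal at a point $z^0$ of the closed unit polydisc.

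For $|z-z^0|_\infty\le1/L$, we have $|\mathbf e(z)-\mathbf e(z^0)|\le CL|z-z^0|_\infty$. Also $|\tilde\Psi_l(z^0)|\ge\gamma L^{-d/2}$. With $\delta=cn^{-2}L^{-2d-1}$, it follows that $\Phi(z)\le1.1\,\Phi(z^0)$ whenever $|z-z^0|_\infty\le\delta$. Hence $|f(z)|\le1.1|f(z^0)|$ there. By the Schwarz lemma, every $w$ with $|w-z^0|_\infty\le\delta/10$ satisfies
$$
|f(w)|/\Phi(w)\ge\tfrac12\|f\|_\Phi .
$$

Fix a $\delta/10$-net of the unit polydisc with at most $(nL)^C$ points. For $n\ge C\log L$, Propositions 3.1 and 3.2 hold at all its points with probability at least $1-e^{-cn}$. Given $f$, choose a net point $w$ as above, with its $Z$ and $a$. Then
$$
|\langle f,Ta\rangle_\Phi|\ge\Big(\frac Z2-\frac Z8-e^{-cn}\Big)\|f\|_\Phi\ge\frac Z4\|f\|_\Phi .
$$
Since $|a|/Z\le C^n$, the adjoint of $T$ with respect to $\langle\cdot,\cdot\rangle_\Phi$ satisfies
$$
|T^*f|\ge C^{-n}\|f\|_\Phi\ge C^{-n}\langle f,f\rangle_\Phi^{1/2}\qquad\text{for all }f\in\mathcal P_n.
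$$
So $T$ is onto, and each $f$ has a preimage of norm at most $C^n\|f\|_\Phi$. Finally, $\Phi\ge\gamma^n|\mathbf e|^n$, and for real $f$ we may replace the preimage by its real part. ∎

### Proof of Theorem 3.4

Take $n=\lceil C\log L\rceil$ with $C$ so large that Theorem 3.3 fails with probability at most $1/L$. Surjectivity of $T$ means that some maximal minor is nonzero. The minors are polynomials in the entries of the bases, so surjectivity with positive probability implies surjectivity almost surely.

The filter $\delta_v$ corresponds to the monomial $z^{v+nh\mathbf1}$. The AM-GM inequality gives $|\mathbf e(z)|\ge|z^{h\mathbf1}|$, and trivially $|\mathbf e(z)|\ge L^{-d/2}|z^{v+h\mathbf1}|$. On the event of Theorem 3.3, therefore, $|a^v|\le C^nL^{d/2}\le L^{C'}$. Now apply Section 2.3 and (1), noting that $K^n\le L^{C'}$. ∎

### Proof of Theorem 3.5

We record a standard fact, which is also used for Theorem 4.1.

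**(G)** *Let $Y\subset\mathbb C^N$ be a constructible cone of dimension $j\ge1$, and let $G$ be a real Gaussian $K\times N$ matrix. If $K\ge j$, then almost surely $\ker G\cap\overline Y=\{0\}$. If $K<j$, then almost surely $\ker G$ contains a nonzero point of $Y$.*

Indeed, each row almost surely lowers the dimension of a closed cone of positive dimension by one. This proves the first statement. For the second, add rows until $K=j-1$. The kernel then meets $\overline Y$ nontrivially. By the first statement, it meets the closure of $\overline Y\setminus Y$, which has dimension at most $j-1$, at most in $0$.

**(a)** Apply (G) to the cone over $\{\mathbf e(z):z\in(\mathbb C\setminus0)^d\}$, which has dimension $d+1$. We obtain $z\in(\mathbb C\setminus0)^d$ with $\Psi_1(z)=0$. All polynomials in $V_1\cdots V_n$ vanish at $z$, but the monomial representing $\delta_0$ does not. Apply Proposition 2.1.

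**(b)** We may assume $K=d$. Define
$$
\phi(\xi)=\Big(\sum_v\psi^{(1)}_k(v)e^{i\xi\cdot v/L}\Big)_{k\le d},\qquad \mathcal D(\xi)=L^{-d}\sum_{v\in Q}e^{i\xi\cdot v/L}.
$$
For real arguments, $\mathbb E\,\phi_k(\xi)\overline{\phi_k(\xi')}=\mathcal D(\xi-\xi')$ and $\mathbb E\,\phi_k(\xi)\phi_k(\xi')=\mathcal D(\xi+\xi')$. The function $\mathcal D$ is a product of $d$ Dirichlet kernels, each vanishing on $2\pi(\mathbb Z\setminus L\mathbb Z)$. So the values of $\phi$ on the grid $\Gamma=2\pi\{1,\dots,h\}^d$ are independent standard complex Gaussian vectors.

For $\xi\in\Gamma$ we have $\nabla\mathcal D(0)=0$, and also $\nabla\mathcal D(2\xi)=0$ because $d\ge2$. Hence the Jacobian $J(\xi)$ of $\phi$ is independent of $\phi(\xi)$. The rows of $J(\xi)$ are independent Gaussian vectors, with variance $h(h+1)/(3L^2)\ge c$ in every complex unit direction. Each row therefore lies within distance $t$ of the span of the others with probability at most $Ct$. It follows that $\mathbb P(\|J(\xi)^{-1}\|>A)\le C/A$.

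Put $\delta=L^{-1/2}\log L$ and $A=(\log L)^{2d+1}$. The expected number of grid points with $|\phi|\le\delta$ has order $(\log L)^{2d}$, so by independence such a point exists with probability tending to one. The expected number of them with $\|J^{-1}\|>A$ is $O(1/\log L)$. The argument of Lemma A.2(a) and a union bound show that, with probability tending to one, the second derivatives of $\phi$ are at most $\log L$ within complex distance 1 of $\Gamma$.

Thus, with probability tending to one, there is $\xi\in\Gamma$ for which $\eta\mapsto\eta-J(\xi)^{-1}\phi(\eta)$ is a contraction of the ball of radius $2A\delta$ about $\xi$ into itself. Its fixed point satisfies $\phi(\eta)=0$ and $|\operatorname{Im}\eta|\le2A\delta$.

The input $x(u)=\operatorname{Re}e^{i\eta\cdot u/L}$ has $x(0)=1$ and is annihilated by every basis of the first layer. For depth $n\le L^{1/2-\epsilon}$, it is bounded by $e^{CnA\delta}=1+o(1)$ on the receptive field $|u|_\infty\le nh$. Set it to zero outside this field and rescale it to supremum norm 1. The network has the same output at the origin for $x$ and $-x$, so one of the two errors is at least $1-o(1)$. ∎

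### Proof of Theorem 3.6

The lower bound follows from Proposition 2.1 and $\dim V_1\cdots V_n\le K^n$. For $K<4^d$, the upper bound follows from Theorem 3.4 by using only $d+1$ of the bases.

For $K\ge4^d$, it suffices to find one choice of bases for which $T$ is onto, by the argument with minors used above. Put $b=\lfloor K^{1/d}/2\rfloor\ge2$, $j_0=\lceil\log_bL\rceil$ and $\ell=L-1$. For $0\le j<j_0$, let
$$
A_j=\{ib^j,\ \ell-ib^j:0\le i<b\}\cap[0,\ell].
$$
Use two layers for each $j$, whose bases include the monomials with exponents in $A_j^d$. There are at most $(2b)^d\le K$ such monomials.

Every integer in $[0,j_0\ell]$ has the form $k\ell+y$ with $0\le k\le j_0$ and $0\le y<\ell$. The first copies of the $A_j$ supply the base-$b$ digits of $y$, and the second copies supply $k\ell$. The symmetry $A_j=\ell-A_j$ then covers $[j_0\ell,2j_0\ell]$. So the products span $\mathcal P_{2j_0}$. Finally, $2j_0\le C\log L/\log K$, since $b^3\ge K^{1/d}$ and $K\le L^d$. ∎

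### Proof of Theorem 4.1

**(a)** There are at most $(n+1)^{K-1}$ monomials of degree $n$ in $K$ commuting variables. Apply Proposition 2.1.

**(b)** Let $Y$ be the cone of vectors $\alpha\mathbf e(z)+\alpha'\mathbf e(z')$, where $\alpha\alpha'\ne0$, $z,z'\in(\mathbb C\setminus0)^d$, and $z_i\ne z_i'$ for all $i$. Flatten such a vector into a matrix along axis $i$. Its column space is spanned by $\mathbf e_1(z_i)$ and $\mathbf e_1(z_i')$. Since $L\ge3$, any three distinct vectors $\mathbf e_1(t)$ are independent, so the column space determines $\{z_i,z_i'\}$. The parametrization thus has finite fibers, and $\dim Y=2d+2$.

If $K\le2d+1$, fact (G) gives such $z,z'$ with $\Psi(z)=\mu\Psi(z')$ for some $\mu\ne0$. Every product of $n$ bases then satisfies $f(z)=\mu^nf(z')$. This cannot hold for both $f=z^{nh\mathbf1}$ and $f=z_1z^{nh\mathbf1}$, because $z_1\ne z_1'$. So the bases are lossless at no depth.

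For the converse, take $K=2d+2$. The map $\mathbf e$ extends to an embedding of $(\mathbb P^1)^d$, and $\overline Y$ is the cone over its secant variety, which contains all secant and tangent lines. By (G), $\ker G$ avoids this variety. Hence $\Psi$ embeds $(\mathbb P^1)^d$ in $\mathbb P^{K-1}$, and the sections of $\mathcal O(n)$ on the image form $\mathcal P_n$. Apply Serre's vanishing theorem (Hartshorne, 1977, III.5.2) to the ideal sheaf of the image. For all large $n$, forms of degree $n$ restrict onto $\mathcal P_n$. This says that $T$ is onto.

For $d=2$, we use the theorem of Lazarsfeld (1987): *for a smooth irreducible surface of degree $\delta$ in $\mathbb P^N$ that lies in no hyperplane, this restriction is onto for all $n\ge\delta+2-N$.* Here $\delta=2(L-1)^2$ and $N=5$. ∎

### Proof of Proposition 4.2

On both inputs, every feature is 2-periodic in each coordinate. It therefore satisfies $x(u+v)=x(u-v)$ and is annihilated by every odd basis. The remaining bases and the activation commute with the exchange of the two coordinates. This exchange maps one input to the other and fixes the origin. ∎
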